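# The Optimal Deterministic Ratio for Bike Rebalancing with Payment Caps Is e/(e−1) in Large Markets with Sufficient Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A bike sharing platform can pay its users to reposition bicycles, but it should pay no more for a task than the task's predicted revenue. For this auction, Lv et al. (2020) gave a deterministic truthful 2-approximation under a sufficient budget and proved a lower bound of $\sqrt2$. We determine the best possible ratio in large markets. Consider $n$ users with private costs, any public feasibility graph, task values at most 1, and a budget $B$. We prove that some deterministic, truthful, individually rational and budget feasible mechanism respects the payment caps and earns at least $\min\{B,(1-1/e)\mathrm{OPT}\}-o(n)$ at every cost profile. Here OPT is the optimal revenue without a budget. When the budget is sufficient and OPT is linear in $n$, the ratio tends to $e/(e-1)\approx1.582$, and we show that even randomized mechanisms cannot do better. The result is information-theoretic: the mechanism uses a table of exponential size, whose existence follows from the Lovász Local Lemma.

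## 1 Introduction

Shared bicycles tend to accumulate where few people want to hire them. A platform can counter this by buying repositioning tasks from its riders. Lv et al. (2020), building on Zhang, Wu, and Bei (2018), modeled the purchase as a reverse auction on a bipartite graph, with every payment capped by the value of the assigned task. Their deterministic mechanism TruPreTar earns half of the optimal revenue when the budget is sufficient. They left the best achievable ratio between $\sqrt2$ and 2.

Work on house allocation suggests two answers. For deterministic mechanisms, an example with two agents rules out any ratio below 2 (Dughmi and Ghosh 2010; Krysta et al. 2014). For randomized mechanisms, serving agents in random order gives $e/(e-1)$, through a connection with online matching (Karp, Vazirani, and Vazirani 1990; Bhalgat, Chakrabarty, and Khanna 2011; Krysta et al. 2014). Both arguments carry over to capped payments, so randomization appears necessary for beating TruPreTar.

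However, the two-agent example shows the loss of only one task. In a large market, the bids of distant users might replace the coin flips. This idea, known as hat guessing, has been used to derandomize auctions for identical units of one item, up to an additive loss and without regard to running time (Aggarwal et al. 2011; Ben-Zwi, Newman, and Wolfovitz 2015). Matching markets add two difficulties. All accepted offers must fit into one matching at every bid profile. Moreover, which users are distant from one another depends on the bids themselves.

In this paper, we overcome both difficulties with a **Tru**thful mechanism based on **Hat** guessing (TruHat). Our contributions are the following, for a public graph and task values scaled to at most 1.

- We prove that TruHat is deterministic, truthful, individually rational and budget feasible. On every graph and at every cost profile, it earns at least
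$$\min\{B,\ (1-1/e)\,\mathrm{OPT}\}-O\big(n/(\ln n)^{1/70}\big).$$
It does not run in polynomial time.
- We prove that the factor $1-1/e$ is optimal even among mechanisms that are only truthful in expectation. With a sufficient budget and OPT linear in $n$, deterministic and randomized mechanisms therefore have the same optimal ratio. To our knowledge, no deterministic ratio below 2 was known in this regime.
- As the main tool, we show that a differentially private procedure can select a bounded-degree subgraph that preserves the expected optimum up to any fixed fraction of $n$. Earlier work on private matching lets participants decode their own part of the solution (Hsu et al. 2016; Dinitz et al. 2025). We need to release the subgraph itself, which is possible because only the costs are private.

## 2 Model

We use the model of Lv et al. (2020). There are users $N=\{1,\dots,n\}$, tasks $T$, and a public bipartite graph $G=(N,T,E)$ of feasible assignments. Task $j$ has a public value $r_j\in(0,1]$. We order tasks by decreasing value, breaking ties by index, and call an earlier task *better*. User $i$ has a private cost $c_i\ge0$ and submits a bid $b_i$.

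A mechanism outputs a matching $M$ and a payment $p_i$ for each matched user, whose utility is $p_i-c_i$. Unmatched users are not paid. The *revenue* is $\sum_{(i,j)\in M}r_j$. We require three properties.

- *Incentive compatibility*: bidding $c_i$ maximizes the utility of user $i$, whatever the others bid.
- *Individual rationality* for users and platform: $b_i\le p_i\le r_j$ for every $(i,j)\in M$.
- *Budget feasibility*: the payments sum to at most $B$.

An edge $(i,j)$ is *usable* at $b$ if $b_i\le r_j$. For $H\subseteq G$, let $\mathrm{OPT}(H,b)$ be the largest value of a matching of usable edges in $H$, and let $\mathrm{OPT}(b)=\mathrm{OPT}(G,b)$. We write $\mathrm{OPT}_w$ when edge weights $w_{ij}$ replace the values $r_j$. The budget is *sufficient* if $B\ge\mathrm{OPT}(c)$. Throughout, $\alpha=1-1/e$, and constants in $O(\cdot)$ are absolute.

### 2.1 Limits of Existing Mechanisms

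A *pair* consists of two users, two tasks of values $1$ and $1-\gamma$, and all four edges, where $\gamma>0$ is small.

**Small markets.** Suppose both users of a pair bid 0. If only one is hired, the ratio is at least $2-\gamma$. Otherwise one of them is paid at most $1-\gamma$. She must lose when she bids 1, or she would gain by overbidding. At that profile the revenue is at most 1 and the optimum is $2-\gamma$. This is the argument of Krysta et al. (2014, Theorem 2.3). It shows that a deterministic mechanism needs an additive loss to beat 2.

**Descending prices.** A descending clock auction offers each user a falling sequence of prices, observes only whether she stays or quits, and pays winners their last prices. With a sufficient budget, TruPreTar follows this pattern.

Run a deterministic clock auction on $n/2$ disjoint pairs. In each pair, let the first user who is offered less than 1 have cost 1, and let all other users have cost 0. These costs are consistent with all earlier answers. In each pair, either a user quits or both prices exceed the lower task's value. The revenue is thus at most $n/2$, against an optimum of $(2-\gamma)n/2$. Such auctions cannot beat 2 at any market size.

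**Random order.** Serve users in random order, offering each her best free task at a price equal to its value. With a sufficient budget, this earns $\alpha\,\mathrm{OPT}$ in expectation (Lemma 3 below). But each fixed order is a clock auction, so fixing the coins brings the ratio back to 2.

## 3 Mechanism Design of TruHat

We begin with a walk-through example. Take two disjoint pairs, each with a left and a right user and each admitting a usable perfect matching. A pair *prefers* the order that serves its higher bidder first, with ties going to the left. In that order, both of its tasks get done.

Serve the first pair in the order preferred by the second. Serve the second pair in the reverse of the order preferred by the first. No user influences the order of her own pair, so the mechanism is truthful. Exactly one pair gets its preferred order, so at least three of the four tasks are done.

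The key idea of TruHat is to arrange the same effect in an arbitrary graph. Each user gets a short list of tasks, so that her outcome depends essentially on a few rivals. Her list and rank are looked up in a fixed table, indexed by the bids of everyone except her potential rivals. The lists and the sets of rivals must adapt to the bids, and we use differential privacy to keep them from reacting to any one bid.

### 3.1 Preprocessing

We may assume that $n$ is large, since otherwise the additive loss makes the guarantee trivial. Set
$$\varepsilon=(\ln n)^{-1/70},\qquad \tau=\varepsilon^2/\ln n,\qquad \ell=\lceil\varepsilon^{-4}\rceil,\qquad \rho=\lceil\varepsilon^{-65}\rceil .$$

First we discard tasks without reading the bids. For $k=\lfloor1/\varepsilon\rfloor$ rounds, each user in turn picks her best unpicked neighbor, if she has one. Tasks that are never picked are deleted.

If an optimal matching gives a user a deleted task, then she picked $k$ better tasks, all usable. Give her a $1/k$ share of each instead. Every task now has load at most $1+1/k$, so scaling by $k/(k+1)$ gives a fractional matching. By integrality of bipartite matching, the optimum falls by at most $\varepsilon n$. From now on $G$ is the reduced graph, with $m\le n/\varepsilon$ tasks.

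Next, let $\mathcal V$ be the set of task values, and round each bid up to the nearest element of $\mathcal V\cup\{\infty\}$. This does not change which edges are usable. A *profile* is a vector of rounded bids. Two profiles are *adjacent* if they differ in at most one coordinate. There are at most $n^3$ edges, and at most $n^3$ profiles adjacent to a given one.

### 3.2 Private Shortlists

**Definition 1.** A family of distributions $P_b$ on a finite set is *$\delta$-private* if $P_b(x)\le e^{\delta}P_{b'}(x)$ for all $x$ and all adjacent $b,b'$.

Privacy parameters add under adaptive composition, and processing that ignores the bids preserves them (Dwork and Roth 2014).

**Lemma 1.** *Let $H\subseteq G$ have edge weights $w_{ij}\in[0,2]$, and let $0<\delta\le\varepsilon$. There is a $\delta$-private random subgraph $Z_b\subseteq H$ of maximum degree $O(\delta^{-12})$ such that, for every $b$,*
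$$\mathbb E\,\mathrm{OPT}_w(Z_b,b)\ge \mathrm{OPT}_w(H,b)-O(\delta n).$$

*Proof.* Let $L=\lceil1/\delta\rceil$. For $\kappa=0,\dots,2L$, let $H_\kappa$ consist of the edges with $\lfloor Lw_{ij}\rfloor=\kappa$. Call a matching in $H_\kappa$ *orderly* if no matched user has an $H_\kappa$-neighbor that is both better than her task and matched to a user of larger index.

*Step 1: a few orderly matchings are nearly optimal.* Fix $b$ and a $w$-optimal usable matching $M^*$ in $H$. For each $\kappa$, consider the usable edges of $H_\kappa$ between vertices covered by $M^*\cap H_\kappa$. These subgraphs are vertex-disjoint.

On each of them, run the following promotion algorithm (Király 2011; Kavitha 2014). Users start at level 1 and propose to their neighbors from best to worst. A task holds the proposer of highest level, with ties going to the smaller index. A user rejected by all her neighbors moves up one level and starts again, unless she is at level $L$, in which case she stops.

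At the end, all neighbors of an unmatched user hold users of level $L$. All neighbors of a user of level $t>1$ hold users of level at least $t-1$. Hence every augmenting path contains at least $L$ matched edges, and the resulting matching $M_\kappa$ has size at least $(1-1/L)|M^*\cap H_\kappa|$. Weights within $H_\kappa$ differ by at most $1/L$, so $\bigcup_\kappa M_\kappa$ has weight at least $w(M^*)-3\delta n$.

The part of $M_\kappa$ formed by the users of one level $t$ is orderly. To see this, let $i$ be such a user, and let $j$ be a better $H_\kappa$-neighbor of $i$ that $M_\kappa$ matches. Then $(i,j)$ is usable, so $j$ rejected $i$ at level $t$. Therefore $j$ cannot hold a level-$t$ user of larger index.

*Step 2: a small family of sparse graphs covers all orderly matchings.* We use a fingerprint argument in the style of Kleitman and Winston (1982). Let $d=\lceil\delta^{-9}\rceil$. Given $\kappa$ and $z\in\mathbb Z_{\ge0}^n$, build a graph as follows. Initially no task is marked. For $i=1,\dots,n$, mark the $dz_i$ best unmarked $H_\kappa$-neighbors of $i$, and then join $i$ to her next $d$ unmarked neighbors. Use fewer if they run out.

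For an orderly matching, choose $z$ while running this procedure. If $i$ is unmatched, set $z_i=0$. Otherwise set $z_i=\lfloor h/d\rfloor$, where $h$ is the number of her unmarked neighbors that are better than her task. By orderliness, no user marks the task of a later user. So the task of $i$ is unmarked at her turn, and she is joined to it.

No task is marked twice, so $\sum_i z_i\le m/d\le\delta^8n$. For any $x\in(0,1)$, the number of vectors satisfying this bound is at most $x^{-\delta^8n}(1-x)^{-n}$. Taking $x=\delta^4$ gives $\exp(O(\delta^4n))$.

Let $\mathcal F$ consist of all unions that take $L$ such graphs for each $\kappa$. This family does not depend on $b$. It satisfies $\ln|\mathcal F|=O(\delta^2n)$, and its members have user degrees at most some $D=O(\delta^{-11})$. By Step 1, for every $b$ some member loses at most $3\delta n$.

*Step 3: private selection.* Use the exponential mechanism (McSherry and Talwar 2007): choose $Z\in\mathcal F$ with probability proportional to $\exp(\delta\,\mathrm{OPT}_w(Z,b)/4)$. One bid changes each score by at most 2, so this choice is $\delta$-private.

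The logarithm of the normalizing sum equals the entropy plus $\delta/4$ times the expected score. Hence the expected score is within $(4/\delta)\ln|\mathcal F|=O(\delta n)$ of the best. Finally, delete the edges at tasks of degree above $D/\delta$. There are at most $\delta n$ such tasks, so this loses at most $2\delta n$. ∎

To identify potential rivals, we also need to predict which edges other users will be given. The next lemma concentrates nearly all of the value on edges that appear frequently. It uses random weights in the spirit of the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987).

**Lemma 2.** *There is a $(\ln n)^{-4}$-private random subgraph $Z_b^*\subseteq G$ of maximum degree $O(\ln^{48}n)$ with the following property. Put*
$$q_{ij}(b)=\Pr[(i,j)\in Z_b^*],\qquad G_\sigma(b)=\{(i,j):q_{ij}(b)\ge\sigma\}.$$
*Then $\mathrm{OPT}(G_{8\tau}(b),b)\ge\mathrm{OPT}(b)-O(\varepsilon n)$ for every $b$.*

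*Proof.* Let $\lambda=\varepsilon/(10\ln n)$ and $w_{ij}=r_j+\lambda\xi_{ij}$, where the $\xi_{ij}$ are independent exponentials of mean 1. With probability $1-o(1)$, every edge satisfies $r_j\le w_{ij}\le r_j+\varepsilon$.

For such weights and each $b$, take an optimal dual solution. It consists of numbers $u_i,u_j\in[0,2]$ that sum to $\mathrm{OPT}_w(b)$ and satisfy $u_i+u_j\ge w_{ij}$ on usable edges. Let $Q_b$ be the set of usable edges whose slack $u_i+u_j-w_{ij}$ is at most $\lambda$. Summing slacks shows that every usable matching $M$ satisfies
$$\lambda\,|M\setminus Q_b|\le \mathrm{OPT}_w(b)-w(M).\tag{1}$$

We show that all the sets $Q_b$ can be made small. Round $u$ up to multiples of $\lambda$, obtaining $\hat u$. No usable edge has $w_{ij}>\hat u_i+\hat u_j$. Also, $Q_b$ lies in the set $Q$ of usable edges with $w_{ij}\ge\hat u_i+\hat u_j-3\lambda$.

Now fix $b$ and $\hat u$ in advance, and condition on $Q$. By memorylessness, each edge of $Q$ independently has $w_{ij}>\hat u_i+\hat u_j$ with probability at least $e^{-3}$. So the probability that $|Q|\ge K$ and no such edge exists is at most $(1-e^{-3})^K$. The number of choices of $(b,\hat u)$ is at most
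$$(m+1)^n(2/\lambda+2)^{n+m}=\exp(O(\varepsilon^{-1}n\ln n)).$$
By a union bound, we can fix weights with $r_j\le w_{ij}\le r_j+\varepsilon$ such that $|Q_b|=O(\varepsilon^{-1}n\ln n)$ for all $b$.

Obtain $Z_b^*$ from Lemma 1 with these weights, $H=G$ and $\delta=(\ln n)^{-4}$. Let $M$ be a $w$-optimal usable matching of $Z_b^*$. Its expected value under $r$ is at least $\mathrm{OPT}(b)-O(\varepsilon n)$. By (1), $\mathbb E|M\setminus Q_b|=O(\delta n/\lambda)=O(\varepsilon n)$. The expected number of edges of $M$ in $Q_b\setminus G_{8\tau}(b)$ is at most $8\tau|Q_b|=O(\varepsilon n)$. Thus $M\cap G_{8\tau}(b)$ has expected value at least $\mathrm{OPT}(b)-O(\varepsilon n)$. ∎

### 3.3 Tickets and Races

An *estimate* $\hat q$ is the vector of edge frequencies in $s=\lceil7\tau^{-2}\ln n\rceil$ independent copies of $Z_b^*$. A *ticket* $\theta=(S,\Lambda,y)$ for user $a$ at profile $b$ is drawn as follows.

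1. Take an estimate. The *hidden set* $S$ consists of the users within distance $2\rho$ of $a$ in the graph $\{\hat q\ge\tau\}$.
2. Repeat the following $\ell$ times independently. Take a fresh estimate, and draw a subgraph by Lemma 1 with $H=\{\hat q\ge7\tau\}$, weights $r_j$ and $\delta=\varepsilon/(2\ell)$. The *list* $\Lambda$ consists of the neighbors of $a$ in these $\ell$ subgraphs.
3. Draw the *rank* $y$ uniformly from $\{1,\dots,n^3\}$.

Let $P_b^a$ be the resulting distribution. It is $\varepsilon$-private, because $(\ell+1)s(\ln n)^{-4}+\varepsilon/2\le\varepsilon$. In particular, its support does not depend on $b$, and we consider only tickets in this support. Every list has length $O(\varepsilon^{-64})$.

Let $\Gamma(b)=G_{2\tau}(b)$. Two users are *rivals* at $b$ if their distance in $\Gamma(b)$ is at most $2\rho$. Each user counts as her own rival.

Both $q(b)$ and $\hat q$ sum to $O(\ln^{48}n)$ at each vertex. So $\Gamma(b)$ and $\{\hat q\ge\tau\}$ have maximum degree at most $\ln^{50}n$. Consequently every hidden set, and every user's set of rivals, has size at most
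$$(\ln^{50}n)^{2\rho+1}=\exp\big(O((\ln n)^{65/70}\ln\ln n)\big)\le n^{1/4}.\tag{2}$$

**Definition 2.** A ticket of user $a$ is *sound* at $b$ if $S$ contains all rivals of $a$ at $b$, and $(a,j)\in G_{6\tau}(b)$ for every $j\in\Lambda$.

TruHat never samples a ticket. It uses only the numbers $P_b^a(\theta)$ and a fixed public *table*. The table has a positive entry $X(a,\theta,x)$ for each user $a$, each ticket $\theta=(S,\Lambda,y)$, and each vector $x$ of bids of the users outside $S$.

At profile $b$, the sound tickets of $a$ hold a *race*, in which $\theta$ has time
$$X(a,\theta,b_{-S})\,/\,P_b^a(\theta).$$
User $a$ receives the fastest ticket, with ties broken in a fixed way. Her *lead* is the ratio of the second smallest time to the smallest. She is *active* if her lead exceeds $e^{2\varepsilon}$.

Races of this kind are a form of correlated sampling, whose link with privacy is known (Bun et al. 2023). Here their entries are also indexed by the visible bids. We choose the table in Lemma 5. Algorithm 1 gives the complete mechanism.

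> **Algorithm 1: TruHat**
>
> *Tentative allocation at a profile $b$:*
>
> 1. Give each user the ticket that wins her race, and discard the inactive users.
> 2. Process the remaining users by increasing rank, breaking ties by index. Each takes the best free usable task on her list, if there is one.
> 3. Keep the tasks of users $1,\dots,k$, for the largest $k$ such that their total value is at most $B$. Let $A_i(b)$ be the value of the task kept by user $i$, or 0 if there is none.
>
> *Outcome at the reported profile $b$:*
>
> 4. Let $p_i$ be the largest $v\in\mathcal V$ such that $A_i(t,b_{-i})\ge v$ for all $t\in\mathcal V$ with $t\le v$. If there is none, let $p_i=-\infty$.
> 5. If $b_i\le p_i$, give user $i$ her tentative task at $b$ and pay her $p_i$. Otherwise leave her unmatched.

## 4 Analysis of TruHat

The economic properties hold exactly, whatever the table.

**Theorem 1.** *For every fixed table, TruHat is deterministic, incentive compatible, individually rational for users and platform, and budget feasible.*

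*Proof.* The price $p_i$ depends only on $b_{-i}$. A finite price lies in $\mathcal V$, so the rounded bid is at most $p_i$ exactly when the original bid is. Each user therefore faces a take-it-or-leave-it price. This gives incentive compatibility and individual rationality for users.

If $i$ wins, taking $t=b_i$ in line 4 gives $A_i(b)\ge p_i>0$. So she has a tentative task, and its value covers her payment. The output is part of the tentative matching at $b$, whose value is at most $B$. Hence the payments sum to at most $B$. ∎

## 5 Theoretical Guarantee on Revenue

We first study the procedure in line 2, known as *serial dictatorship*, for any set of users with given lists, ranks and bids. Let $v_i$ be the value that user $i$ receives, with $v_i=0$ if she is unmatched or absent.

Its outcome is the unique stable matching on the usable listed edges, where users prefer better tasks and all tasks prefer earlier users. It can therefore also be computed in rounds by deferred acceptance (Gale and Shapley 1962). In each round, every task that is not held proposes to its earliest untried neighbor, if any, and every user holds her best proposal so far. Let $v_i^\rho\le v_i$ be the value held by $i$ after $\rho$ rounds.

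The next lemma collects known facts. Part (c) follows Floréen et al. (2010).

**Lemma 3.**

*(a) Removing a user lowers no other user's value and raises the others' total by at most 1. Hence changing one user's list, rank and bid changes any sum $\sum_{i\le k}v_i$ by at most 2.*

*(b) If the order of users is uniformly random, then $\mathbb E\sum_i v_i$ is at least $\alpha$ times the optimum over the usable listed edges.*

*(c) If the lists have total length $J$, then $\sum_i(v_i-v_i^\rho)\le J/\rho$. If all lists lie in a graph $\Gamma$, then $v_i^\rho$ is determined by the presence, lists, ranks and bids of the users within distance $2\rho$ of $i$ in $\Gamma$.*

*Proof.* (a) After the removed user's turn, the run without her has the same free tasks as the original run, plus at most one extra task. A later user chooses differently only by taking the extra task. Her original task, if any, is worse and becomes the new extra task. The gains are therefore nonnegative and telescope to at most 1.

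(b) The same stable matching arises if tasks arrive from best to worst and each takes its earliest unmatched neighbor. This is the RANKING algorithm. For any graph and arrival order, its expected size is at least $\alpha$ times the maximum matching size (Karp, Vazirani, and Vazirani 1990; Birnbaum and Mathieu 2008). Apply this to the tasks of value above $t$, which arrive first, and integrate over $t\in[0,1]$.

(c) A round has no more rejections than proposals, so the number of proposals per round never increases. There are at most $J$ proposals in total, so round $\rho+1$ has at most $J/\rho$. Every task matched at the end is either held after round $\rho$ or proposes in round $\rho+1$. This gives the bound. For the second claim, each round carries information across at most two edges. ∎

Next we show that truly random tickets would perform well.

**Lemma 4.** *A ticket drawn from $P_b^a$ is sound at $b$ with probability at least $1-n^{-10}$. If all users draw tickets independently, serial dictatorship on all users has expected value at least $\alpha\,\mathrm{OPT}(b)-O(\varepsilon n)$.*

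*Proof.* By Hoeffding's inequality, all $\ell+1$ estimates are within $\tau$ of $q(b)$ on every edge, except with probability at most $2(\ell+1)n^3e^{-2s\tau^2}\le n^{-10}$. An accurate estimate satisfies
$$\Gamma(b)\subseteq\{\hat q\ge\tau\},\qquad G_{8\tau}(b)\subseteq\{\hat q\ge7\tau\}\subseteq G_{6\tau}(b).$$
This gives soundness.

Let $M$ be an optimal usable matching of the subgraph drawn in one repetition of step 2, with ties broken in a fixed way. The distribution of $M$ does not depend on $a$. By the inclusions above and Lemmas 1 and 2, its expected value is at least $\mathrm{OPT}(b)-O(\varepsilon n)$.

In each of her own $\ell$ repetitions, let every user put weight $1/\ell$ on her edge of $M$, if she has one. These weights lie on usable listed edges and have the same expected total value as $M$. Every user has load at most 1.

The load of a task is a sum of independent terms, with mean at most 1 and variance at most $1/\ell$. Its expected excess over 1 is at most $\ell^{-1/2}\le\varepsilon^2$. Removing all excess leaves a fractional matching and costs at most $m\varepsilon^2\le\varepsilon n$ in expectation. So the lists have expected optimum at least $\mathrm{OPT}(b)-O(\varepsilon n)$.

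The ranks are independent of the lists and are distinct with probability at least $1-1/n$. Lemma 3(b) completes the proof. ∎

We now choose one table that behaves like a random table at every profile. We need three notions.

- A user is *fragile* at $b$ if her lead is at most $e^{4\varepsilon}$. Every inactive user is fragile.
- A user is *erratic* at $b$ if the following happens for some adjacent $b'$. In her race at $b$ or at $b'$, a ticket that is sound at only one of the two profiles has time at most $e^{2\varepsilon}$ times the smallest time.
- $Y_k(b)$ is the value received by users $1,\dots,k$ when serial dictatorship is run on *all* users, active or not, with their tickets and bids at $b$. Let $\mu_k(b)$ be its expectation when the table entries are independent exponentials of mean 1.

As in Ben-Zwi, Newman, and Wolfovitz (2015), we associate one bad event with each profile. We use the Local Lemma in the following form (Erdős and Lovász 1975; Alon and Spencer 2016). Suppose finitely many events are determined by independent variables, each event has probability at most $p$, and each shares variables with at most $D$ others. If $ep(D+1)\le1$, then with positive probability none occurs.

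**Lemma 5.** *There is a table such that, at every profile $b$:*

1. *at most $5\varepsilon n$ users are fragile;*
2. *at most $\sqrt n$ users are erratic;*
3. *$|Y_k(b)-\mu_k(b)|\le\varepsilon n$ for all $k$.*

*Moreover, $\mu_n(b)\ge\alpha\,\mathrm{OPT}(b)-O(\varepsilon n)$, and $|\mu_k(b)-\mu_k(b')|\le3\varepsilon n$ for adjacent $b,b'$.*

*Proof.* Draw the entries as independent exponentials of mean 1. In a fixed race, the times are independent exponentials with rates $P_b^a(\theta)$. The winner thus has distribution $P_b^a$ conditioned on soundness. Different users use disjoint entries, so their races are independent.

The conditioning changes each distribution by at most $n^{-10}$ in total variation. The bound on $\mu_n(b)$ therefore follows from Lemma 4. By privacy, a user's ticket distributions at adjacent profiles differ by at most $\varepsilon+2n^{-10}$ in total variation. Coupling them and applying Lemma 3(a) gives
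$$|\mu_k(b)-\mu_k(b')|\le2n(\varepsilon+2n^{-10})+2\le3\varepsilon n.$$

Now fix $b$. We bound the probability that each condition fails.

*Condition 1.* In a race of total rate $\pi$, a ticket of rate $\nu$ wins with lead above $f\ge1$ with probability $\nu/(\nu+f(\pi-\nu))\ge\nu/(f\pi)$. Summing over tickets, a user is fragile with probability at most $1-e^{-4\varepsilon}\le4\varepsilon$. By Hoeffding's inequality, the condition fails with probability at most $e^{-2\varepsilon^2n}$.

*Condition 2.* Fix a user, an adjacent $b'$, and one of the two races. By privacy and Lemma 4, the participating tickets that are unsound at the other profile have total rate $\nu\le e^\varepsilon n^{-10}$. The remaining tickets have total rate at least $1/2$. The fastest of the former takes at most twice the time of the fastest of the latter with probability at most $2\nu/(2\nu+1/2)=O(n^{-10})$.

Since $e^{2\varepsilon}\le2$, a union bound over $b'$ shows that the user is erratic with probability $O(n^{-7})$. These events are independent across users. So the condition fails with probability at most $(n\cdot O(n^{-7}))^{\sqrt n}$.

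*Condition 3.* By Lemma 3(a) and the bounded differences inequality (McDiarmid 1989), it fails with probability at most $2ne^{-\varepsilon^2n/2}$.

The bad event at $b$ thus has probability at most $e^{-\sqrt n}$. It is determined by the entries $X(a,\theta,b'_{-S})$ with $b'$ adjacent to $b$. If the events at two profiles share an entry, then by (2) the profiles differ in at most $n^{1/4}+2$ coordinates. So each event shares entries with at most $(n^3)^{n^{1/4}+2}=e^{o(\sqrt n)}$ others, and the Local Lemma applies. ∎

Fix such a table. Call a user *safe* at $b$ if she is not fragile and none of her rivals is erratic. When a user changes her bid, almost every other ticket may change. The next lemma shows that a safe user nevertheless keeps her local guarantee.

**Lemma 6.** *Let $i$ be safe at $b$, and compute $v_i^\rho$ from all users with their tickets and bids at $b$. At every profile $b'=(t,b_{-i})$ with $t\le b_i$, line 2 of Algorithm 1 gives $i$ value at least $v_i^\rho$.*

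*Proof.* Let $a$ be a rival of $i$ at $b$. Every ticket of $a$ that is sound at $b$ has $i$ in its hidden set. A ticket that is sound at both profiles therefore uses the same table entry in both races. By privacy, the ratio between the times of two such tickets changes by a factor of at most $e^{2\varepsilon}$.

Since $a$ is not erratic, her winners $\theta$ at $b$ and $\theta'$ at $b'$ are sound at both profiles. If $\theta\ne\theta'$, then at $b'$ the time of $\theta$ is at most $e^{2\varepsilon}$ times that of $\theta'$. Thus each rival either keeps her ticket or is inactive at $b'$.

For $a=i$, the lead at $b$ exceeds $e^{4\varepsilon}$. At $b'$, every other ticket that is sound at both profiles is then slower than $\theta$ by a factor above $e^{2\varepsilon}$, so $\theta'=\theta$. The remaining tickets are also slower by such a factor, because $i$ is not erratic. So $i$ keeps her ticket and is active at $b'$.

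Now form a hybrid instance with bids $b$. It contains all rivals of $i$, with their tickets at $b$. It also contains the other users who are active at $b'$, with their tickets at $b'$.

Privacy of $Z_b^*$ gives $G_{6\tau}(b')\subseteq G_{2\tau}(b)$, so by soundness all these lists lie in $\Gamma(b)$. By Lemma 3(c), user $i$ holds value $v_i^\rho$ after $\rho$ rounds in the hybrid instance. Her final value there is at least as large.

Remove the rivals who are inactive at $b'$. By Lemma 3(a), her value does not fall. Then lower her bid to $t$. The same tasks are free at her turn and none becomes unusable, so again her value does not fall. The resulting instance is exactly the one in line 2 at $b'$. ∎

We can now prove the main result.

**Theorem 2.** *For every public graph with $n\ge2$ users, all task values in $(0,1]$ and every budget $B$, there is a deterministic, incentive compatible, individually rational and budget feasible mechanism whose revenue at every cost profile $c$ is at least*
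$$\min\{B,\ (1-1/e)\,\mathrm{OPT}(c)\}-O\big(n/(\ln n)^{1/70}\big).$$

*Proof.* Use TruHat with the table of Lemma 5. Theorem 1 gives the economic properties. Let $b$ be the rounded cost profile. We may assume $B\ge10\varepsilon n$, since otherwise the bound is trivial.

Let $k\in\{0,\dots,n\}$ be the largest index with $Y_k(b)\le B-10\varepsilon n$. Either $k=n$ or $Y_k(b)>B-10\varepsilon n-1$. By Lemma 5,
$$Y_k(b)\ge\min\{B,\alpha\,\mathrm{OPT}(b)\}-O(\varepsilon n).\tag{3}$$

Let $b'$ be adjacent to $b$. At most $5\varepsilon n$ users are inactive at $b'$. By Lemmas 3(a) and 5, the value that users $1,\dots,k$ receive in line 2 at $b'$ is at most
$$Y_k(b')+5\varepsilon n\ \le\ \mu_k(b')+6\varepsilon n\ \le\ \mu_k(b)+9\varepsilon n\ \le\ Y_k(b)+10\varepsilon n\ \le\ B.$$
So line 3 keeps the tasks of these users at every profile adjacent to $b$.

Consider a safe user $i\le k$ with $v_i^\rho>0$. This is the value of a usable task, so $v_i^\rho\ge b_i$. Lemma 6 gives $A_i(t,b_{-i})\ge v_i^\rho\ge b_i$ for all $t\in\mathcal V$ with $t\le b_i$. Hence $p_i\ge b_i$, and she wins a task of value at least $v_i^\rho$.

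By Lemma 5 and (2), at most $5\varepsilon n+n^{3/4}$ users are not safe. The lists have total length $O(\varepsilon^{-64}n)$. By Lemma 3(c), the revenue is therefore at least
$$\sum_{i\le k,\ i\text{ safe}}v_i^\rho\ \ge\ Y_k(b)-\frac{O(\varepsilon^{-64}n)}{\rho}-5\varepsilon n-n^{3/4}\ =\ Y_k(b)-O(\varepsilon n).$$
Combining this with (3) and the preprocessing loss of $\varepsilon n$ proves the theorem. ∎

Next we show that the factor $1-1/e$ cannot be improved. We use a rescaled version of the hard cost distribution of Anari, Goel, and Nikzad (2014), with the total task value playing the role of their budget.

**Theorem 3.** *There are markets with $n$ users, $n$ tasks and unlimited budget with the following property. Every mechanism that is incentive compatible and individually rational, even if randomized and only in expectation, has a cost profile at which $\mathrm{OPT}\ge n-o(n)$ and its expected revenue is at most $(1-1/e)n+o(n)$.*

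*Proof.* Let $\gamma=1/n$ and $\varphi(z)=\max\{0,1-1/(ez)\}$. Take the complete bipartite graph with $r_j=1-\gamma+\gamma\varphi(j/n)$. Draw costs $c_i=1-\gamma+\gamma\varphi(U_i)$, where the $U_i$ are independent and uniform on $(0,1]$.

The variable $u=\varphi(U_i)$ has distribution function $F(u)=1/(e(1-u))$ on $[0,\alpha]$. It has an atom of mass $1/e$ at 0. Elsewhere it has a density $f$ with $uf(u)+F(u)=f(u)$.

Let $x(u)$ be the probability that user $i$ wins given $u$, and let $\bar x=\mathbb E\,x(u)$. By incentive compatibility, her expected utility exceeds its value at $u=\alpha$ by $\gamma\int_u^\alpha x(t)\,dt$ (Myerson 1981). That value is nonnegative by individual rationality. Adding her expected cost, her expected payment is at least
$$(1-\gamma)\bar x+\gamma\int_0^\alpha x(u)\big(uf(u)+F(u)\big)\,du=\bar x-\frac{\gamma\,x(0)}e\ge\bar x-\frac\gamma e.$$

Let $W$ be the expected number of winners. In expectation, payments do not exceed revenue. Since $\varphi$ is nondecreasing and $\int_0^1\varphi=1-2/e$, we get
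$$W-\frac{\gamma n}{e}\ \le\ (1-\gamma)W+\gamma\sum_{j=1}^n\varphi(j/n)\ \le\ (1-\gamma)W+\gamma\big((1-2/e)n+1\big).$$
Thus $W\le\alpha n+1$, and the expected revenue is at most $\alpha n+1$.

User $i$ can use task $j$ whenever $U_i\le j/n$. By the Glivenko–Cantelli theorem, there is an integer $h=o(n)$ such that, with probability $1-o(1)$, the $l$-th smallest $U_i$ is at most $(l+h)/n$ for all $l$. Matching that user to task $l+h$ for each $l\le n-h$ gives $\mathrm{OPT}\ge n-o(n)$. Conditioned on this event, the expected revenue is at most $\alpha n+o(n)$. Some profile in the event therefore has the stated property. ∎

Finally, we express the two bounds as an approximation ratio. Our notion of a large market requires the optimum to grow with the number of users. This differs from the notion of Lv et al., which compares individual costs and values with the budget.

**Assumption 1 (Large Market).** Task values are at most 1, and $\mathrm{OPT}(c)\ge\beta n$ for a fixed constant $\beta\in(0,1)$.

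**Corollary 1.** *Under Assumption 1 and with a sufficient budget, the best approximation ratio of incentive compatible and individually rational mechanisms, with no restriction on running time, tends to $e/(e-1)$ as $n\to\infty$. This holds for both deterministic and randomized mechanisms.*

*Proof.* The additive loss in Theorem 2 is $o(\mathrm{OPT})$. The profiles in Theorem 3 satisfy Assumption 1 for large $n$. ∎

## 6 Conclusion and Future Work

We have determined the optimal revenue ratio for truthful bike rebalancing with capped payments in large markets with a sufficient budget. It is $e/(e-1)$, and a deterministic mechanism attains it on every public graph, although deterministic clock auctions cannot beat 2. Under a tight budget, the same mechanism guarantees $\min\{B,(1-1/e)\mathrm{OPT}\}-o(n)$, but we claim no approximation ratio there.

Three questions remain open. Can a deterministic polynomial-time mechanism beat 2 in large markets? Can the additive loss be reduced from $o(n)$ to $o(\mathrm{OPT})$? Does the result survive when users can also misreport which tasks they can reach?
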